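\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\Prob}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\W}{\mathbf W}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathfrak H}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Absence of aliasing and consistency of the drift estimator
for the fractional Langevin equation observed with an arbitrary fixed step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Langevin equation in $\R^d$ driven by fractional Brownian motion. The drift is an unknown Lipschitz vector field that is contracting outside a ball. One trajectory is observed with a fixed step $\Delta$, which may be arbitrarily large. For standard Brownian motion and $d\ge2$, different drifts can give the same law of the observations. We prove that this aliasing never occurs when $H\ne\frac12$: the law of the sampled stationary process determines the drift, the noise covariance and the Hurst index. This yields a strongly consistent nonparametric estimator of all three, with no identifiability assumption. If $H\in(0,\frac12)$, the noise parameters are known and the drift is linear in finitely many parameters, the rate is $n^{-1/2}$ for every $\Delta$.
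\end{abstract}

\section{Introduction}

Let $B=\{B_t,\ t\in\R\}$ be a $d$-dimensional fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$ on a probability space $(\Omega,\mathfrak F,\Prob)$. Its components are independent continuous centered Gaussian processes with covariance $\frac12(|s|^{2H}+|t|^{2H}-|t-s|^{2H})$. Consider the Langevin equation
\begin{equation}\label{eq}
X_t=x_0+\int_0^t b(X_s)\,ds+\sigma B_t,\qquad t\ge0.
\end{equation}
The law of $X$ depends on $\sigma$ only through $\sigma\sigma^\top$, so we take $\sigma$ symmetric and positive definite. The unknown parameter is $\vt=(b,\sigma,H)$. For an integer $K\ge2$, let $\Theta_K$ be the set of all $\vt$ such that
\begin{itemize}
\item[(A1)] $|b(0)|\le K$ and $|b(x)-b(x')|\le K|x-x'|$ for all $x,x'\in\R^d$;
\item[(A2)] $(b(x)-b(x'))\cdot(x-x')\le-K^{-1}|x-x'|^2$ whenever the segment $[x,x']$ does not meet the open ball of radius $K$ about the origin;
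\item[(A3)] the eigenvalues of $\sigma$ lie in $[K^{-1},K]$, and $K^{-1}\le H\le1-K^{-1}$.
\end{itemize}
Each $\Theta_K$ is compact when drifts are given the topology of locally uniform convergence. Put $\Theta=\bigcup_K\Theta_K$. The drift need not be a gradient, and it may have several equilibria, limit cycles or chaotic dynamics.

Our aim is to recover the whole of $\vt\in\Theta$ from $X_\Delta,X_{2\Delta},\dots,X_{n\Delta}$, where the step $\Delta>0$ is fixed and $n\to\infty$.

Most of the literature concerns the fractional Ornstein--Uhlenbeck process, for which $d=1$ and $b(x)=\theta x$; see \cite{KB,HN,HNZ,KMR} and the survey \cite{ABP}. For $H<\frac12$, Kubilius, Mishura, Ralchenko and Seleznjev \cite{KMRS} considered $n^m$ observations with step $1/n$ and the estimator
\begin{equation}\label{naive}
\frac{\sum_{k<n^m}X_{k/n}(X_{(k+1)/n}-X_{k/n})}{n^{-1}\sum_{k<n^m}X_{k/n}^2},
\end{equation}
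which does not involve $H$. They proved strong consistency for $\theta>0$ and every $m>1$. In the ergodic case $\theta<0$, however, \eqref{naive} diverges (see Section~\ref{sec:ex}). This raises the question of which sampling schemes allow consistent estimation of an ergodic drift when $H$ is unknown.

For nonlinear drifts, Tudor and Viens \cite{TV} studied the maximum likelihood estimator of a scalar factor in the drift and its discretization. Neuenkirch and Tindel \cite{NT} treated $H>\frac12$ with a vanishing step. The works closest to ours are those of Panloup, Tindel and Varvenne \cite{PTV} and of Haress and Richard \cite{HR}. They consider parametric families of globally contracting drifts and prove consistency of minimum distance estimators. Both \emph{assume} that a stationary distribution identifies the parameter, and verify this in special cases. In \cite{HR} these are the scalar linear model with two unknown parameters and a small step, and small perturbations of that model with one unknown parameter. Estimation of all three parameters of the linear model is studied in \cite{HH}.

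For $H=\frac12$ such an assumption cannot be dropped. If $d\ge2$, distinct linear drifts can give the same law of the samples. This is the aliasing problem \cite{Ph,HSa}. Reversible diffusions are free of it \cite{HSc}, and nonparametric estimation of scalar diffusions from low frequency data relies on reversibility \cite{GHR}. For scalar linear models, the observation that fractional noise can remove aliasing goes back, as far as we know, to Tsai and Chan \cite{TC}. We are not aware of a published result of this kind for nonlinear systems.

We prove that aliasing in \eqref{eq} occurs only at $H=\frac12$. Let $\E_\vt$ denote expectation for the stationary solution. If $H\neq\frac12$, then for every $d$ and every $\Delta$ the stationary law of $(X_{k\Delta})_{k\in\Z}$ determines $\vt$ within $\Theta$ (Theorem~\ref{main1}).

To turn this into an estimator we use the minimum distance method, as in \cite{PTV,HR}. Let $F_1,F_2,\dots$ list the sines and cosines of all linear forms with rational coefficients in finitely many vectors of $\R^d$. Arrange the list, with repetitions and dummy arguments if needed, so that $F_j$ has $j$ vector arguments. Put $\mu_j(\vt)=\E_\vt F_j(X_\Delta,\dots,X_{j\Delta})$ and
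\begin{equation}\label{contrast}
D_n(\vt)=\sum_{j\ge1}2^{-j}\Bigl|\frac1n\sum_{k=0}^{n-j}F_j(X_{(k+1)\Delta},\dots,X_{(k+j)\Delta})-\mu_j(\vt)\Bigr|.
\end{equation}
Let $K_n$ be the least $K\in\{2,\dots,n\}$ with $\min_{\Theta_K}D_n\le1/\log n$, and let $K_n=n$ if there is no such $K$. The estimator is any measurable choice
\begin{equation}\label{est}
\widehat\vt_n=(\widehat b_n,\widehat\sigma_n,\widehat H_n)\in\operatorname*{argmin}_{\vt\in\Theta_{K_n}}D_n(\vt).
\end{equation}
It is strongly consistent at every $\vt\in\Theta$ with $H\ne\frac12$ (Theorem~\ref{main2}). For $H<\frac12$ and a linearly parametrized drift, the same contrast gives the rate $n^{-1/2}$ (Theorem~\ref{main3}).

The proof reads the motion between observations from correlations at large lags. The equation forgets its initial state exponentially fast, while the correlations of the noise decay like $|t|^{2H-2}$. Mixed moments of distant observations therefore have complete expansions in powers of the lag. The coefficients are moments of Wiener chaos kernels, and these moments determine the kernels at all real times. We separate the first chaos by causality, and the higher ones by the branching of $z^{2H-2}$. The expansion is a rigorous form of the expansion in scaling fields used in statistical physics. The use of nonlocality to gain uniqueness is similar in spirit to \cite{GSU}.

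Section~\ref{sec:bounds} bounds the solution and its dependence on the past. Section~\ref{sec:exp} expands the mixed moments, and Section~\ref{sec:how} shows how to read the expansion. The main theorems are in Section~\ref{sec:main}. Two auxiliary lemmas are proved in Section~\ref{sec:aux}, and Section~\ref{sec:ex} gives examples.

\section{Bounds for the solution and for its dependence on the past}\label{sec:bounds}

Fix $\vt\in\Theta_K$; the value $H=\frac12$ is allowed. The positive constants $C,c$ may change from line to line, and in this section they are uniform over $\Theta_K$. Let $X^{s,x}$ be the solution started from $x$ at time $s$, and let $X^s=X^{s,0}$. The part of a segment lying in the ball of (A2) has length at most $2K$. Hence, for all $x,x'$,
\begin{equation}\label{diss}
(b(x)-b(x'))\cdot(x-x')\le-K^{-1}|x-x'|^2+4K^2|x-x'|.
\end{equation}

\begin{lemma}\label{l:mom}
There is a stationary process $\Gamma$ such that $|X^{s,x}_t|\le|x|+\Gamma_t$ for all $s\le t$ and all $x$. The variable $\Gamma_t$ depends only on the increments of $B$ before time $t$, and $\|\sup_{0\le t\le1}\Gamma_t\|_p\le C_p$ for all $p<\infty$.
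\end{lemma}

\begin{proof}
The stationary Gaussian process $V_t=\sigma\int_{-\infty}^te^{u-t}(B_t-B_u)\,du$ solves $dV=-V\,dt+\sigma\,dB$. So $(X-V)'=b(X)+V$, and \eqref{diss} gives $|X-V|'\le-K^{-1}|X-V|+C(1+|V|)$ almost everywhere. By Gronwall's inequality we may take $\Gamma_t=C(1+\sup_{u\le t}e^{(u-t)/(2K)}|V_u|)$.
\end{proof}

Let $\HH$ be the completion of the $\R^d$-valued step functions in the norm
\[
\|\varphi\|^2=\E B(\varphi)^2=c_H\int_\R|\widehat\varphi(\lambda)|^2|\lambda|^{1-2H}d\lambda,\qquad B(\varphi)=\int\varphi\cdot dB.
\]
For an interval $I$, let $\HH_I$ be the closure of the step functions supported in $I$. For a step function $f$ of $n$ variables and a scalar function $g$, put $\langle f,g\rangle=\int_{\R^n}fg$.

\begin{lemma}\label{l:pair}
For $L\ge1$ and $g\in C^n(\R^n)$, this pairing extends by continuity to $f\in\HH_{[-L,L]}^{\otimes n}$, and
\begin{equation}\label{pair}
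|\langle f,g\rangle|\le C_nL^{2n}\|f\|\,\|g\|_{C^n([-L-1,L+1]^n)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi\in C^1$ be supported in $[-L-1,L+1]$. Splitting the integral at $|\lambda|=1$, we get
\[
\int|\widehat\psi(\lambda)|^2|\lambda|^{2H-1}d\lambda\le C\bigl(\|\psi\|_{L^1}^2+\|\psi'\|_{L^2}^2\bigr)\le CL^3\|\psi'\|_{L^2}^2.
\]
This inequality between Hilbert norms passes to tensor products. With Parseval's identity and the Cauchy--Schwarz inequality it gives $|\langle f,\psi\rangle|\le C_nL^{3n/2}\|f\|\,\|\partial_1\cdots\partial_n\psi\|_{L^2}$ for $\psi$ supported in $[-L-1,L+1]^n$. Take for $\psi$ the product of $g$ and a cutoff equal to one on $[-L,L]^n$.
\end{proof}

Throughout the paper we write
\[
\gamma=1-H,\qquad\rho(t)=H(2H-1)|t|^{-2\gamma}.
\]
If $\varphi\in\HH_I$ and $\psi\in\HH_J$, where $I$ and $J$ are disjoint compact intervals, then
\begin{equation}\label{cov}
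\E B(\varphi)B(\psi)=\tr\langle\varphi\otimes\psi,\rho(s-t)\rangle.
\end{equation}
This is immediate for step functions and follows in general by continuity.

Two solutions driven by the same noise need not approach each other. To obtain loss of memory, we split off a part of the noise that is independent from one short interval to the next. Put $\varepsilon=(10K)^{-2}$ and define $\tau$ by $e^{K\tau}-1=\varepsilon$. Fix $\chi\in C_c^\infty(0,\tau)$ such that $0\le\chi\le1$ and $\chi=1$ on a set of measure at least $(1-\varepsilon)\tau$. Let $\chi_k=\chi(\cdot-k\tau)$.

\begin{lemma}\label{l:dec}
There is $\eta=\eta(K)>0$ such that $B$ can be realized as
\[
B_t=Z_t+\eta\sum_{k\in\Z}\xi_k\chi_k(t).
\]
Here the $\xi_k$ are independent standard Gaussian vectors, and $Z$ is a continuous centered Gaussian process independent of them. Moreover,
\begin{equation}\label{equiv}
\tfrac12\|\varphi\|^2\le\E Z(\varphi)^2\le\|\varphi\|^2,
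\end{equation}
and \eqref{cov} holds with $Z$ in place of $B$ if $\operatorname{dist}(I,J)>\tau$.
\end{lemma}

\begin{proof}
The $2\pi/\tau$-periodization of $|\lambda|^{2H+1}|\widehat\chi(\lambda)|^2$ is bounded. Thus any finite sum $\psi=\sum a_k\chi_k'$ satisfies $\int|\widehat\psi|^2|\lambda|^{2H-1}d\lambda\le C\sum|a_k|^2$. By duality, $\sum_k|\langle\varphi,\chi_k'\rangle|^2\le C\|\varphi\|^2$. Choose $\eta^2\le1/(2C)$, and let $Z(\varphi)$ have variance $\|\varphi\|^2-\eta^2\sum_k|\langle\varphi,\chi_k'\rangle|^2$. A continuous version exists by Kolmogorov's criterion. The last assertion holds because the support of no $\chi_k$ meets both intervals.
\end{proof}

An \emph{observable} is an expression $U=F(X_{t_1},\dots,X_{t_k})$, where $F$ is a Borel function of polynomial growth. It is \emph{sampled} if all $t_i\in\Delta\Z$. We write $U(X^s)$ for its value on the path $X^s$, and $T_tU$ for the observable with all times shifted by $t$. Let $\mathcal G_t$ be the $\sigma$-field generated by the whole process $Z$ and by the $\xi_k$ with $k\tau<t$.

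\begin{proposition}\label{p:forget}
Let $U$ involve only times in $[t+L,\infty)$, where $L\ge0$, and let $s,s'\le t$. Then, for every $p<\infty$,
\begin{equation}\label{forget}
\bigl\|\E[U(X^{s,x})\mid\mathcal G_t]-\E[U(X^{s'})\mid Z]\bigr\|_p\le Ce^{-cL}.
\end{equation}
Here $c$ depends only on $K$ and $d$. The constant $C$ depends also on $p$, $x$, the number of arguments of $F$ and its growth bound. It can be taken the same for all $U$ with $|U|\le1$.
\end{proposition}

\begin{proof}
We may assume $L>2\tau$. Let $t^*$ be the first point of $\tau\Z$ with $t^*\ge t$. Given $Z$, the values of a solution on $\tau\Z$ form a Markov chain. By Lemma~\ref{l:couple}, the conditional laws of $X^{t^*,v}$ and $X^{t^*,v'}$ on $[t+L,\infty)$ are at total variation distance at most $C(1+|v-v'|)e^{-cL}$, whatever the path of $Z$. Put $h_i(v)=\E[U(X^{t^*,v})^i\mid Z]$ for $i=1,2$. The Cauchy--Schwarz inequality gives
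\[
|h_1(v)-h_1(v')|^2\le C(1+|v-v'|)e^{-cL}\bigl(h_2(v)+h_2(v')\bigr).
\]
Substitute $v=X^{s,x}_{t^*}$. For $v'$ substitute $X^{s'}_{t^*}$, constructed from $Z$ and an independent copy of $(\xi_k)$. The difference in \eqref{forget} is then $\E[h_1(v)-h_1(v')\mid\mathcal G_t]$. By Lemma~\ref{l:mom}, all moments of $v$, $v'$, $h_2(v)$ and $h_2(v')$ are bounded. H\"older's inequality completes the proof.
\end{proof}

\begin{corollary}\label{c:stat}
The limits $\E_\vt U=\lim_{s\to-\infty}\E U(X^s)$ exist and define a stationary law. If $U$ involves only times in $[s+L,\infty)$, then
\begin{equation}\label{stat}
|\E U(X^{s,x})-\E_\vt U|\le Ce^{-cL}.
\end{equation}
Each function $\mu_j$ is continuous on $\Theta_K$.
\end{corollary}

\begin{proof}
Taking expectations in \eqref{forget} gives the limits and \eqref{stat}. It also shows that the finite-dimensional distributions converge in total variation. The limit is stationary because $B$ has stationary increments. For fixed $s$, the law of $X^s$ is weakly continuous in $\vt$, by Gronwall's inequality and the weak continuity of fBm in $H$. So $\mu_j$ is a uniform limit of continuous functions.
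\end{proof}

For the general ergodic theory of \eqref{eq}, see \cite{Ha}.

\section{Expansion of the mixed moments at large lags}\label{sec:exp}

We use standard facts on Wiener chaos: Mehler's formula, the diagram formula, and the bound $\|Y\|_p\le(p-1)^{n/2}\|Y\|_2$, $p\ge2$, for $Y$ in the $n$th chaos \cite{Ja}. Multiple integrals are normalized so that $I_n(\varphi^{\otimes n})$ is the $n$th Wick power of $B(\varphi)$.

Let $U$ be an observable with last time $\ell$. For large $L$, write
\[
U(X^{-L})=\sum_{n\ge0}I_n(f_n^L),\qquad f_n^L\in\HH_{[-L,\ell]}^{\otimes n}\ \text{symmetric}.
\]
Conditioning on $Z$ sends the Wick exponential of $B(\varphi)$ to that of $Z(\varphi)$. Hence $\E[I_n(f)\mid Z]=I_n^Z(f)$, the multiple integral of the same kernel with respect to $Z$. By \eqref{equiv}, $\|I_n^Z(f)\|_2\ge2^{-n/2}\|f\|$ for symmetric $f$. Proposition~\ref{p:forget} therefore gives
\begin{equation}\label{ker}
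\|f_n^{L'}-f_n^L\|\le C2^{n/2}e^{-cL},\qquad L'\ge L.
\end{equation}
We call the limits $f_n\in\HH^{\otimes n}$ the \emph{kernels} of $U$. In particular, $f_0=\E_\vt U$.

Suppose $\|g\|_{C^n([-L,L]^n)}=O(e^{cL/2})$. By \eqref{pair} and \eqref{ker}, $\langle f_n^L,g\rangle$ converges exponentially fast, and we denote its limit by $\langle f_n,g\rangle$. Thus $z\mapsto\langle f_n,e^{z\cdot t}\rangle$ is holomorphic in a tube around $i\R^n$. On $i\R^n$ it gives the Fourier transform of $f_n$. Consequently,
\begin{equation}\label{det}
\langle f_n,g\rangle=0\ \text{for all polynomials }g\quad\Longrightarrow\quad f_n=0.
\end{equation}

We collect the moments of the kernels in one formal series. Introduce commuting variables $y_j=(y_j^1,\dots,y_j^d)$, $j\ge0$, and put $y(t)=\sum_jy_jt^j/j!$. One may think of $y_j$ as the $j$th derivative of the noise $dB/dt$. The \emph{symbol} of $U$ is
\[
[U]=\sum_{n\ge0}\ \sum_{i_1,\dots,i_n=1}^d\bigl\langle f_n^{i_1\dots i_n},\,y^{i_1}(t_1)\cdots y^{i_n}(t_n)\bigr\rangle .
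\]
Symbols of vector observables are taken componentwise. Give $y_j^i$ the \emph{weight} $\gamma+j$. The weight of a monomial is the sum of the weights of its factors, and its \emph{degree} is the number of factors. Only finitely many monomials have weight below a given bound. Let $[U]_w$ be the part of $[U]$ of weight $w$.

The kernels of $T_tU$ are the translates of those of $U$. Hence
\begin{equation}\label{shift}
[T_tU]=e^{t\partial}[U],
\end{equation}
where $\partial$ is the derivation with $\partial y_j=y_{j+1}$. It raises weights by one.

For polynomials $P_0,\dots,P_r$ in the $y_j^i$ and distinct real numbers $u_0,\dots,u_r$, define $\W[P_0(u_0)\cdots P_r(u_r)]$ by the following version of Isserlis' formula. It is linear in each $P_l$. For monomials, it is a sum over all pairings of their factors in which no pair lies within one $P_l$. Each pairing contributes the product of the values of its pairs. The value of a pair consisting of $y_j^i$ placed at $u$ and $y_{j'}^{i'}$ placed at $u'$ is
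\[
\mathbf 1_{i=i'}\,(-1)^{j'}\rho^{(j+j')}(u-u').
\]

\begin{proposition}\label{p:exp}
Let $U_0,\dots,U_r$ be observables, let $u_0,\dots,u_r$ be distinct, and let $A>0$. As $N\to\infty$,
\begin{equation}\label{exp}
\E_\vt\prod_{l=0}^rT_{Nu_l}U_l
=\sum_{w_0+\dots+w_r<A}N^{-(w_0+\dots+w_r)}\,\W\Bigl[\prod_{l=0}^r[U_l]_{w_l}(u_l)\Bigr]+O(N^{-A}).
\end{equation}
For fixed $K,\sigma,H$, the remainder is uniform in $b$ and over observables with given times and a given growth bound.
\end{proposition}

\begin{proof}
Put $L=\log^2N$, so that $e^{-cL}$ is smaller than any power of $N^{-1}$. Fix an integer $Q>A/\gamma$. We may assume $u_0<\dots<u_r$.

\emph{Step 1: localization.} Let $Y_l=\E[(T_{Nu_l}U_l)(X^{Nu_l-L})\mid Z]$. This variable depends only on the increments of $Z$ in $J_l=[Nu_l-L,Nu_l+L]$. Its chaos kernels are the translates of the kernels $f_n^L$ of $U_l$.

Evaluate the product in \eqref{exp} on $X^s$, where $s<Nu_0-L$, and condition on $\mathcal G_{Nu_r-L}$. All factors except the last are measurable. By \eqref{forget} and H\"older's inequality, the last one can be replaced by $Y_r$ with error $O(e^{-cL})$. Since $Y_r$ is a function of $Z$, we can repeat this for $l=r-1,\dots,0$. Letting $s\to-\infty$, we get
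\[
\E_\vt\prod_lT_{Nu_l}U_l=\E\prod_lY_l+O(e^{-cL}).
\]

\emph{Step 2: removal of the high chaoses.} Let $\varphi_l\in\HH_{J_l}$. By Lemmas~\ref{l:pair} and \ref{l:dec}, the correlation coefficient of $Z(\varphi_l)$ and $Z(\varphi_m)$, $l\ne m$, is at most $\kappa=CL^4N^{-2\gamma}$ in absolute value. Put $a^2=(r+1)\kappa$, which is less than one for large $N$. Then the quadratic form
\[
\sum_l\Var Z(\varphi_l)+a^{-2}\sum_{l\ne m}\Cov\bigl(Z(\varphi_l),Z(\varphi_m)\bigr)
\]
is nonnegative. Let $(Z_l')$ be a Gaussian family with this covariance form. Let $Z_l''$ be copies of the restrictions of $Z$ to $\HH_{J_l}$, independent of each other and of $(Z'_l)$. The family $(aZ_l'+\sqrt{1-a^2}\,Z_l'')$ has the joint law of these restrictions. Integrating out the $Z_l''$ by Mehler's formula gives
\begin{equation}\label{mehler}
\E\prod_lY_l=\E\prod_l(\mathcal M_aY_l)(Z_l'),
\end{equation}
where $\mathcal M_a$ multiplies the $n$th chaos by $a^n$. The same identity holds for the projections $Y_l^{\le Q}$ on the chaoses of order at most $Q$. For fixed $p\ge2$,
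\[
\|\mathcal M_a(Y_l-Y_l^{\le Q})\|_p\le\sum_{n>Q}\bigl(a\sqrt{p-1}\bigr)^n\|Y_l\|_2=O(a^{Q+1})=O(N^{-A}).
\]
Hence $\E\prod_lY_l=\E\prod_lY_l^{\le Q}+O(N^{-A})$.

\emph{Step 3: Taylor expansion.} By the diagram formula and \eqref{cov}, the last expectation is a finite sum over pairings. In each term, a tensor product of kernels $f^L$ is tested against a product of factors $\rho(N(u_l-u_m)+t-t')$, one for each pair. Replace this product by its Taylor polynomial of degree $Q$ in the time variables. On the cube in \eqref{pair}, the remainder and its derivatives of any fixed order are $O((L/N)^{Q+1})$. By \eqref{pair}, the resulting error is $O(N^{-A})$.

Now replace the moments of the kernels $f^L$ by their limits, with an error exponentially small in $L$. Since $\rho^{(k)}(Nu)=N^{-2\gamma-k}\rho^{(k)}(u)$, the terms that remain have the form shown in \eqref{exp}. All terms of total weight less than $A$ are present, by the choice of $Q$. The others are $O(N^{-A})$. Every constant used has the stated uniformity.
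\end{proof}

\begin{corollary}\label{c:var}
Let $X$ solve \eqref{eq} with parameter $\vt\in\Theta$. Then $\E D_n(\vt)\le Cn^{-\alpha}$ for some $\alpha>0$. If $H<\frac12$, one can take $\alpha=\frac12$.
\end{corollary}

\begin{proof}
Let $|U|\le1$ involve only times in $[0,L]$, where $L\ge1$. Step 1 and \eqref{mehler}, applied with this $L$ and with $r=1$, give
\[
|\Cov_\vt(U,T_NU)|\le C(e^{-cL}+L^4N^{-2\gamma}),
\]
with $C$ independent of $U$. The bound is trivial if $N<10L$ or $a\ge1$.

Take $U=F_j(X_\Delta,\dots,X_{j\Delta})$ and $L=1+j\Delta+\log^2(1+N)$. The stationary covariance of the $k$th and $l$th terms of the inner sum in \eqref{contrast} is then at most $Cj^4(1+|k-l|)^{-\beta}$ in absolute value, for any $\beta\in(0,2\gamma)$. By \eqref{stat}, starting from $x_0$ changes the mean of the product of these terms, centered at $\mu_j(\vt)$, by at most $Ce^{-c\min(k,l)}$. So, for $\beta\ne1$, the $j$th absolute value in \eqref{contrast} has second moment at most $Cj^4n^{-\min(\beta,1)}$. Take square roots and sum over $j$. If $H<\frac12$, we can choose $\beta>1$.
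\end{proof}

\section{How to recover the drift from the expansion}\label{sec:how}

The noise cannot be computed from the samples. Nevertheless, there is a sampled observable that behaves like the noise in \eqref{exp}, up to any prescribed order. For an integer $q\ge1$, choose $c_0,\dots,c_q$ such that $\sum_jc_jp(j\Delta)=p'(0)$ for all polynomials $p$ of degree at most $q$. Define the \emph{residual}
\begin{equation}\label{res}
G_b=\sum_{j=0}^qc_jX_{j\Delta}-b(X_0).
\end{equation}

\begin{lemma}\label{l:res}
Under the parameter $(b,\sigma,H)$, the series $[G_b]-\sigma y_0$ contains only terms of weight greater than $q$.
\end{lemma}

\begin{proof}
The process $X^{-L}$ satisfies $X_t-X_0-\int_0^tb(X_u)\,du=\sigma B_t$. Take the moments of the chaos kernels of both sides and let $L\to\infty$. The convergence is uniform in $u\in[0,t]$, so \eqref{shift} gives
\[
(e^{t\partial}-1)[X_0]-\int_0^te^{u\partial}[b(X_0)]\,du=\sigma\int_0^ty(u)\,du.
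\]
The coefficient of each monomial is a polynomial in $t$. Differentiating at $t=0$ yields $\partial[X_0]-[b(X_0)]=\sigma y_0$. Finally, $\sum_jc_je^{j\Delta\partial}-\partial$ contains only powers $\partial^k$ with $k>q$.
\end{proof}

For a Lipschitz map $g\colon\R^d\to\R^d$, write $[g]=[g(X_0)]$. Its part of degree one is $\sum_jm_jy_j/j!$, where $m_j=\langle f_1,t^j\rangle$ are $d\times d$ matrices. Put
\[
M_g(z)=\sum_{j\ge0}m_jz^j/j!.
\]
A tilde marks objects computed under a second parameter $\widetilde\vt\in\Theta$. The next lemma handles the terms of degree one, and the one after it handles the higher degrees.

\begin{lemma}\label{l:lin}
Let $R,\widetilde R$ be invertible matrices. If the formal series $M_g(z)R+\widetilde R\,\widetilde M_g(-z)^\top$ is constant, then $M_g=\widetilde M_g=0$.
\end{lemma}

\begin{proof}
The kernels $f_1^L$ of $g(X_0)$ lie in $\HH_{[-L,0]}$. In $\langle f_1^L,e^{zt}\rangle$ we may therefore replace $e^{zt}$ by $1+zt$ for $t>0$. By \eqref{pair} and \eqref{ker}, the function $\langle f_1,e^{zt}\rangle$ is holomorphic and $O(1+|z|)$ in a half-plane $\operatorname{Re}z>-c$. Its Taylor series at zero is $M_g$. Similarly, $\widetilde M_g(-z)$ extends to a holomorphic function that is $O(1+|z|)$ in $\operatorname{Re}z<c$.

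The hypothesis now continues $M_g$ to an entire function of at most linear growth. By Liouville's theorem it is a polynomial. But $\int|M_g(i\lambda)|^2|\lambda|^{1-2H}d\lambda<\infty$, because $f_1\in\HH$. As $1-2H>-1$, the polynomial is zero. The same argument applies to $\widetilde M_g$.
\end{proof}

Let $P=(P^1,\dots,P^d)$ be a vector of polynomials. For indices $i_0,\dots,i_n$ and distinct points $u_0,\dots,u_n$, consider the identity
\begin{equation}\label{star}
\sum_{l=0}^nS_l=0,\qquad\text{where}\quad S_l=\W\Bigl[P^{i_l}(u_l)\prod_{m\ne l}y_0^{i_m}(u_m)\Bigr].
\end{equation}

\begin{lemma}\label{l:mono}
Let $H\ne\frac12$ and $n\ge2$. Suppose that all monomials of $P$ have the same weight and have degree at least $n$. If \eqref{star} holds for all indices and all distinct $u_0,\dots,u_n\in\Delta\Z$, then $P$ has no monomials of degree $n$.
\end{lemma}

\begin{proof}
The $S_l$ are positively homogeneous functions of $(u_0,\dots,u_n)$ of a common order. So \eqref{star} holds for distinct points of $\Delta\mathbb Q$, and by continuity for all distinct real points.

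Only monomials of degree $n$ contribute to $S_l$, and every pair joins $u_l$ to another point. Write the part of degree $n$ of $P^{i_0}$ as $\sum p^{i_1\dots i_n}_{j_1\dots j_n}y_{j_1}^{i_1}\cdots y_{j_n}^{i_n}$, with coefficients symmetric under permutations of the pairs $(i_m,j_m)$. Then
\begin{equation}\label{S0}
S_0=n!\sum_{j_1,\dots,j_n}p^{i_1\dots i_n}_{j_1\dots j_n}\prod_{m=1}^n\rho^{(j_m)}(u_0-u_m),
\end{equation}
and the other $S_l$ have the same form. The function $\rho^{(j)}(u)$ is a nonzero constant multiple of $u^{-j}|u|^{2H-2}$. Hence $S_l$ is a rational function times $\prod_{m\ne l}|u_l-u_m|^{2H-2}$.

Fix $k\ne l$ and fix all the points except $u_k$. Continue \eqref{star} analytically in $u_k$ along a closed loop in the complex plane that winds once around $u_l$ and has winding number zero around the other points. This multiplies $S_k$ and $S_l$ by $e^{4\pi iH}\ne1$, and leaves the other terms unchanged. Therefore $S_k+S_l=0$.

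Since $n\ge2$, we have $S_0+S_1=S_0+S_2=S_1+S_2=0$, and so $S_0=0$. The products in \eqref{S0} are linearly independent, so all the coefficients $p$ vanish.
\end{proof}

\begin{lemma}\label{l:inj}
If $g$ is Lipschitz and $[g]=0$, then $g=0$.
\end{lemma}

\begin{proof}
By \eqref{det}, all kernels of $g(X_0)$ vanish. The variables $g(X_0^{-L})$ are bounded in $L^2$, so they tend to zero weakly in $L^2$. Suppose that, for some vector $v$, we have $v\cdot g\ge1$ on a ball $O$ with center $x_*$. It suffices to find an event of positive probability on which $X_0^{-L}\in O$ for all large $L$.

Choose $r$ with $\Prob(\Gamma_0\le r)>0$, and a point $\bar x$ with $|\bar x|>K+e^Kr$. For $T>2$, let $h$ be a continuous path with $h(-T)=0$, $h=\bar x$ on $[-T+1,-1]$ and $h(0)=x_*$. It solves the equation driven by $w(t)=h(t)-\int_{-T}^tb(h(u))\,du$. Take another solution with this driver and with initial value of norm at most $r$. At time $-T+1$ it is within $e^Kr$ of $\bar x$. By (A2) it then approaches $\bar x$ at exponential rate $1/K$. So at time $0$ it is within $re^{2K-(T-2)/K}$ of $x_*$. Fix $T$ large and then $\delta>0$ small. By Lemma~\ref{l:mom} and Gronwall's inequality, $X_0^{-L}\in O$ for all $L\ge T$ on the event
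\[
E(w,\delta)=\{\Gamma_{-T}\le r\}\cap\Bigl\{\sup_{-T\le t\le0}|\sigma(B_t-B_{-T})-w(t)|<\delta\Bigr\}.
\]
By separability, $\Prob(E(w_1,\delta/2))>0$ for some continuous $w_1$ with $w_1(-T)=0$. Choose $\psi\in C_c^\infty(-T,\infty)$ such that $\sigma\psi$ is within $\delta/2$ of $w-w_1$ on $[-T,0]$. By \eqref{pair}, adding the increments of $\psi$ to those of $B$ is a Cameron--Martin shift. It leaves $\Gamma_{-T}$ unchanged and maps $E(w_1,\delta/2)$ into $E(w,\delta)$. Hence $\Prob(E(w,\delta))>0$.
\end{proof}

\section{Main identifiability and consistency results}\label{sec:main}

\begin{theorem}\label{main1}
Let $d\ge1$ and $\Delta>0$. Let $\vt=(b,\sigma,H)$ and $\widetilde\vt=(\widetilde b,\widetilde\sigma,\widetilde H)$ belong to $\Theta$, with $H\ne\frac12$. If the stationary sequence $(X_{k\Delta})_{k\in\Z}$ has the same law under $\vt$ and under $\widetilde\vt$, then
\[
b=\widetilde b,\qquad\sigma=\widetilde\sigma,\qquad H=\widetilde H.
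\]
\end{theorem}

\begin{proof}
Put $g=b-\widetilde b$. For each $q$, the residuals $G_b$ and $G_{\widetilde b}=G_b+g(X_0)$ are sampled observables. Their mixed moments at lags in $\Delta\Z$ are therefore the same under both parameters. We compute these moments in two ways, using Proposition~\ref{p:exp} and Lemma~\ref{l:res}, with $N\to\infty$ through the integers. Each residual is centered under its own parameter, and hence under both. In particular, $[g]$ has no constant term.

\emph{Step 1: the Hurst index.} Take $q=2$. Under $\vt$, the mean of $(T_{N\Delta}G_b)G_b^\top$ is $\sigma^2\rho(N\Delta)+O(N^{-2})$, which is of exact order $N^{2H-2}$. Under $\widetilde\vt$ it is $O(N^{2\widetilde H-2})$. If $\widetilde H=\frac12$, it decays faster than any power, because $\widetilde\rho=0$. So $\widetilde H\ne\frac12$ and $H\le\widetilde H$. Exchanging the two parameters gives $H=\widetilde H$.

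\emph{Step 2: the terms of degree one.} Let $q$ be arbitrary, and consider the mean of $(T_{N\Delta}G_{\widetilde b})G_b^\top$. Under $\vt$, the symbol of the second factor is $\sigma y_0$ up to weight $q$. Under $\widetilde\vt$, the symbol of the first factor is $\widetilde\sigma y_0$ up to weight $q$. A single variable $y_0$ pairs only with terms of degree one. Hence, up to $O(N^{-q})$,
\[
\sigma^2\rho(N\Delta)+\sum_{j\le q}\frac{m_j\sigma}{j!}\rho^{(j)}(N\Delta)
=\widetilde\sigma^2\rho(N\Delta)-\sum_{j\le q}\frac{(-1)^j\widetilde\sigma\,\widetilde m_j^\top}{j!}\rho^{(j)}(N\Delta).
\]
The $\rho^{(j)}(N\Delta)$ are nonzero multiples of distinct powers of $N$. The matrices $m_j$ and $\widetilde m_j$ do not depend on $q$. Therefore
\[
M_g(z)\sigma+\widetilde\sigma\,\widetilde M_g(-z)^\top=\widetilde\sigma^2-\sigma^2.
\]
By Lemma~\ref{l:lin}, $[g]$ has no terms of degree one, and $\sigma=\widetilde\sigma$.

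\emph{Step 3: the terms of higher degree.} Suppose $[g]\ne0$. Let $w$ be the least weight for which $P=[\sigma^{-1}g]_w$ is nonzero, and let $n$ be the least degree occurring in $P$. Then $n\ge2$ and $w\ge2\gamma$. Take $q>w+n\gamma$ and distinct $u_0,\dots,u_n\in\Delta\Z$. Consider the mean of
\[
\prod_{l=0}^nT_{Nu_l}(\sigma^{-1}G_{\widetilde b})^{i_l}.
\]
Put $W_0=\W[\prod_ly_0^{i_l}(u_l)]$. Under $\widetilde\vt$, the mean is $N^{-(n+1)\gamma}W_0+O(N^{-q})$. Under $\vt$, the symbol of $\sigma^{-1}G_{\widetilde b}$ is $y_0+P$ plus terms of weight greater than $w$. So the mean is
\[
N^{-(n+1)\gamma}W_0+N^{-w-n\gamma}\sum_{l=0}^nS_l+o(N^{-w-n\gamma}).
\]
Thus \eqref{star} holds, and Lemma~\ref{l:mono} contradicts the choice of $n$. Hence $[g]=0$, and $g=0$ by Lemma~\ref{l:inj}.
\end{proof}

\begin{theorem}\label{main2}
Let $X$ solve \eqref{eq} with $\vt=(b,\sigma,H)\in\Theta$ and $H\ne\frac12$. For every $\Delta>0$ and every $x_0$, the estimator \eqref{est} is strongly consistent. That is, almost surely $\widehat b_n\to b$ locally uniformly, $\widehat\sigma_n\to\sigma$ and $\widehat H_n\to H$.
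\end{theorem}

\begin{proof}
Take $\alpha$ from Corollary~\ref{c:var} and an integer $p\ge4/\alpha$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $D_{k^p}(\vt)\le k^{-2}$ for all large $k$. Since $|F_j|\le1$, we have $|D_n-D_{n'}|\le2(n-n')/n$ for $n'\le n$. Hence $D_n(\vt)=O(n^{-1/p})$ almost surely.

Let $\vt\in\Theta_K$. For all large $n$ we then have $K_n\le K$, and both $D_n(\vt)$ and $D_n(\widehat\vt_n)$ are at most $1/\log n$. So $\widehat\vt_n$ stays in the compact set $\Theta_K$, and $\mu_j(\widehat\vt_n)\to\mu_j(\vt)$ for each $j$. By Corollary~\ref{c:stat}, every limit point $\widetilde\vt$ satisfies $\mu_j(\widetilde\vt)=\mu_j(\vt)$ for all $j$. These numbers determine the characteristic functions of the sampled sequence. Theorem~\ref{main1} gives $\widetilde\vt=\vt$.
\end{proof}

The proof of Theorem~\ref{main1} has an infinitesimal version, which gives a rate.

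\begin{theorem}\label{main3}
Let $H\in(0,\frac12)$ and $\sigma$ be known. Let $b_\theta=b_0+\sum_{i=1}^k\theta_ig_i$, where $g_1,\dots,g_k$ are linearly independent Lipschitz maps. Let $\mathcal O\subset\R^k$ be a bounded open set with $(b_\theta,\sigma,H)\in\Theta_K$ for all $\theta\in\overline{\mathcal O}$. Let $\widehat\theta_n$ minimize $D_n$ over this family. Then, for every $\Delta>0$ and every true value $\theta\in\mathcal O$, there is a constant $C$ such that
\[
\E|\widehat\theta_n-\theta|\le Cn^{-1/2},\qquad n\ge1.
\]
\end{theorem}

\begin{proof}
Put $D(\theta')=\sum_j2^{-j}|\mu_j(\theta')-\mu_j(\theta)|$. Then $D(\widehat\theta_n)\le2D_n(\theta)$. By Corollary~\ref{c:var}, it suffices to prove that $D(\theta')\ge c|\theta'-\theta|$ on $\overline{\mathcal O}$.

Suppose that $D(\theta')/|\theta'-\theta|\to0$ along a sequence. By compactness and Theorem~\ref{main1}, this sequence tends to $\theta$. Along a subsequence, $(\theta'-\theta)/|\theta'-\theta|$ tends to a unit vector $v$. The $\mu_j$ are differentiable by Lemma~\ref{l:smooth}(ii), so $\partial_v\mu_j(\theta)=0$ for all $j$. By Lemma~\ref{l:smooth}(iii), $\partial_v\E_\theta U=0$ for every sampled observable $U$. We show that this forces $g=\sigma^{-1}\sum_iv_ig_i$ to vanish, which contradicts linear independence.

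Fix $q$, an integer $r\ge0$, indices $i_0,\dots,i_r$ and distinct nonnegative $u_0,\dots,u_r\in\Delta\Z$. Let $h_N(\theta')$ be the mean of $\prod_lT_{Nu_l}(\sigma^{-1}G_{b_{\theta'}})^{i_l}$, evaluated on the solution $X^{-N}$ with drift $b_{\theta'}$. By \eqref{stat}, Proposition~\ref{p:exp} and Lemma~\ref{l:res}, $h_N$ differs by $O(N^{-q})$ from a number independent of $\theta'$. The residual is affine in $\theta'$, so the second derivatives of $h_N$ are $O(N^3)$ by Lemma~\ref{l:smooth}(i). The interpolation inequality \eqref{landau} gives $\partial_vh_N(\theta)=O(N^{(3-q)/2})$.

The part of this derivative that comes from varying the law is exponentially small. This follows from Lemma~\ref{l:smooth}(ii), since the corresponding stationary derivative is zero. The remaining part comes from varying the residuals, and so
\[
\sum_{l=0}^r\E_\theta\Bigl[g^{i_l}(X_{Nu_l})\prod_{m\ne l}T_{Nu_m}(\sigma^{-1}G_{b_\theta})^{i_m}\Bigr]=O(N^{(3-q)/2}).
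\]
Expand the left side by \eqref{exp}. Since $q$ is arbitrary, \eqref{star} holds with $P=[g]_w$ for every weight $w$ and any number of points. The restriction $u_l\ge0$ is removed by translation. With one point, \eqref{star} says that $[g]$ has no constant term. With two points it gives $M_g(z)+M_g(-z)^\top=0$, so $M_g=0$ by Lemma~\ref{l:lin}. Lemma~\ref{l:mono} removes the degrees $2,3,\dots$ in turn. Thus $[g]=0$, and $g=0$ by Lemma~\ref{l:inj}.
\end{proof}

\begin{rem}
Theorem~\ref{main1} uses marginals of all orders, whereas the identifiability conditions in \cite{PTV,HR} concern one marginal of fixed order. We claim no rate of convergence in Theorem~\ref{main2}, and we do not address the numerical computation of \eqref{est}.
\end{rem}

\section{Auxiliary results}\label{sec:aux}

We first prove the coupling bound used in Proposition~\ref{p:forget}. Let $w\colon[0,\tau]\to\R^d$ be continuous with $w(0)=0$. For $x,z\in\R^d$, put $\Phi_w(x,z)=x(\tau)$, where
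\[
x(t)=x+\int_0^tb(x(s))\,ds+w(t)+\chi(t)z.
\]
Given $Z$, the values of a solution on $\tau\Z$ satisfy $x_{k+1}=\Phi_{w_k}(x_k,\eta\sigma\xi_k)$, with $w_k(t)=\sigma(Z_{k\tau+t}-Z_{k\tau})$.

\begin{lemma}\label{l:couple}
There are $C,c>0$, depending only on $K$ and $d$, with the following property. For every deterministic sequence $(w_k)$, the laws after $k$ steps of the chains started from $x$ and $x'$ are at total variation distance at most $C(1+|x-x'|)e^{-ck}$.
\end{lemma}

\begin{proof}
We omit $w$ from the notation. By Gronwall's inequality and the choice of $\tau$, the difference $u(t)$ of the solutions with data $(x,z)$ and $(x',z')$ satisfies
\begin{equation}\label{gron}
|u(t)-(x-x')-\chi(t)(z-z')|\le\varepsilon(|x-x'|+|z-z'|).
\end{equation}

\emph{Step 1: a favorable value of $z$.} Fix $D\ge1$ and put $R=4(K+2D+2)$. Take $1/\varepsilon$ points $z$ on a ray from the origin, with spacing $R$, and consider the corresponding solutions started from $x$. When $\chi(t)=1$, they are more than $R/2$ apart by \eqref{gron}. So at most one of them has norm less than $R/4$. Hence one of the points, $z_*$, with $|z_*|\le R/\varepsilon$, has a solution $x_*(t)$ for which
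\[
\mathcal T=\{t:\chi(t)=1,\ |x_*(t)|\ge R/4\}
\]
has measure at least $(1-2\varepsilon)\tau$.

Let $|x'-x|\le D$, and let $z,z'$ lie in the closed unit ball about $z_*$. The corresponding solutions stay within $2D+2$ of $x_*(t)$. So (A2) applies to any two of them at times in $\mathcal T$. Put $c_*=\tau/(2K)$. Using (A2) on $\mathcal T$ and (A1) elsewhere, we get
\begin{equation}\label{contr}
|\Phi(x,z)-\Phi(x',z)|\le e^{-(1-2\varepsilon)\tau/K+2\varepsilon K\tau}|x-x'|\le e^{-c_*}|x-x'|.
\end{equation}
Since $\chi(\tau)=0$, the difference $\Phi(x',z)-\Phi(x',z')$ is the integral of the difference of the drifts. On $\mathcal T$, the difference of the two solutions is within $\varepsilon|z-z'|$ of $z-z'$. Therefore
\begin{align}
&(\Phi(x',z)-\Phi(x',z'))\cdot(z-z')\notag\\
&\qquad\le\tau\Bigl(-\frac{(1-2\varepsilon)(1-\varepsilon)^2}K+6K\varepsilon\Bigr)|z-z'|^2\le-c_*|z-z'|^2.\label{monot}
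\end{align}

\emph{Step 2: overlap of the transition laws.} Let $|y-\Phi(x',z_*)|\le c_*$. By \eqref{monot}, $(\Phi(x',z_*+v)-y)\cdot v\le0$ for $|v|=1$. Brouwer's theorem shows that $y=\Phi(x',z)$ for some $z$ with $|z-z_*|\le1$. The map $\Phi(x',\cdot)$ is $1$-Lipschitz by \eqref{gron}, so it does not increase volume. The density of $\eta\sigma\xi_0$ is at least some $p_0>0$ on the ball $|z|\le R/\varepsilon+1$. Hence the transition law from $x'$ dominates $p_0$ times Lebesgue measure on the ball of radius $c_*$ about $\Phi(x',z_*)$. If $|x-x'|\le c_*$, then by \eqref{contr} the balls for $x$ and $x'$ contain a common ball of radius $c_*/2$.

\emph{Step 3: coupling.} Let $V_k$ be the distance between the two chains. If $0<V_k\le c_*$, use a maximal coupling for the next step. Otherwise use the same $\xi_k$ for both chains. By \eqref{diss} and the Lipschitz bound in $z$, the conditional mean of $V_{k+1}$ is in either case at most $\lambda V_k+C_1$. Here $\lambda=e^{-\tau/K}$, and $C_1=4K^2\tau+2\eta K\E|\xi_0|$ does not depend on $D$.

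Put $C_2=C_1/(1-\lambda)$ and now fix $D=1+2C_2/(1-\lambda)$. By \eqref{contr} and Step 2, there are $m$ and $p_1>0$ such that chains at distance at most $D$ meet within $m$ steps with probability at least $p_1$. Both numbers are independent of $(w_k)$.

We finish as in the proof of Harris' theorem in \cite{HM}. Let $\beta=p_1/(2C_2)$ and $d_k=\mathbf 1_{V_k>0}+\beta V_k$. If $0<V_0\le D$, then $\E d_m\le1-p_1/2+\beta\lambda V_0$. If $V_0>D$, then $\E d_m\le1+\beta V_0(1+\lambda)/2$. In both cases $\E d_m\le\lambda_1d_0$ for a fixed $\lambda_1<1$. Iterating and using $\Prob(V_k>0)\le\E d_k$ proves the lemma.
\end{proof}

The second lemma concerns dependence on the drift parameter. We use the following consequence of Taylor's formula. If $h$ is a $C^2$ function on a fixed ball, then on the concentric ball of half the radius
\begin{equation}\label{landau}
|\nabla h|\le C\bigl(\|h\|_\infty^{1/2}\|\nabla^2h\|_\infty^{1/2}+\|h\|_\infty\bigr).
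\end{equation}

\begin{lemma}\label{l:smooth}
In the setting of Theorem~\ref{main3}, let $U$ be an observable with times in $[0,T]$, where $T\ge1$. For integers $L\ge1$, put $\nu_L(\theta)=\E U(X^{-L})$, where the drift is $b_\theta$. The following statements hold locally uniformly in $\theta\in\mathcal O$. The constants depend on $U$ only through its number of arguments and its growth bound.
\begin{itemize}
\item[(i)] The function $\nu_L$ is $C^2$, and its derivatives of order at most two are bounded by $C(L+T)^3$.
\item[(ii)] The function $\theta\mapsto\E_\theta U$ is $C^1$, and $|\nabla\nu_L(\theta)-\nabla\E_\theta U|\le CT^2e^{-cL}$.
\item[(iii)] If $\partial_v\mu_j(\theta)=0$ for all $j$, then $\partial_v\E_\theta U=0$ for all sampled $U$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We apply, componentwise, the Girsanov theorem for $H<\frac12$ and drifts of linear growth \cite{NO}. The laws of the solutions on $[-L,T]$ are equivalent. The density of the law at $\theta+v$ with respect to the law at $\theta$ is $\exp(v\cdot S-\frac12v^\top\langle S\rangle v)$. Under $\theta$, $S_i$ is an It\^o integral with respect to a Wiener process. With time counted from $-L$, its integrand is
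\[
C_Hs^{H-1/2}\int_0^s(s-u)^{-1/2-H}u^{1/2-H}\sigma^{-1}g_i(X_u)\,du.
\]
Thus $|\langle S\rangle|\le C(L+T)^{2-2H}(1+\sup|X|)^2$. By Lemma~\ref{l:mom} and the Burkholder--Davis--Gundy inequality, $\langle S\rangle$ and $|S|^2$ are $O((L+T)^3)$ in every $L^p$, uniformly in $\theta$. These bounds justify differentiation under the expectation. It gives $\nabla\nu_L=\E[US]$ and $\nabla^2\nu_L=\E[U(SS^\top-\langle S\rangle)]$, and (i) follows.

(ii) By \eqref{stat}, $|\nu_{L+1}-\nu_L|\le Ce^{-cL}$. By (i) and \eqref{landau}, we get $|\nabla(\nu_{L+1}-\nu_L)|\le C(L+T)^{3/2}e^{-cL/2}$. Summing over $L$ proves (ii).

(iii) Fix the times $\Delta,\dots,j\Delta$. The map $F\mapsto\partial_v\nu_L(\theta)$ is integration against a finite signed measure. By (ii), these measures converge in total variation with any polynomial weight. So $F\mapsto\partial_v\E_\theta F$ is also integration against a signed measure. By hypothesis its Fourier transform vanishes at all rational points, so the measure is zero. Stationarity covers all other sampled observables.
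\end{proof}

\section{Examples}\label{sec:ex}

\emph{The value $H=\frac12$ must be excluded.} Let $d=2$, let $\sigma$ be the identity, and let $J$ be the rotation by a right angle. Put
\[
b_\omega(x)=-\psi(|x|^2)x+\omega Jx,
\]
where $\psi$ is smooth and equals a positive constant for large arguments. These drifts satisfy (A1) and (A2) for large $K$. For $H=\frac12$, the process $e^{-\omega tJ}X_t$ solves the equation with $\omega=0$, driven by another Brownian motion. So the frequencies $\omega$ and $\omega+2\pi/\Delta$ give the same law of $(X_{k\Delta})$, and no estimator is consistent for both. For every other $H$, Theorem~\ref{main2} recovers $\omega$ and $\psi$, however many revolutions the process makes between two observations.

\emph{The law of one observation is not enough.} If $\psi$ is a constant $a>0$, the stationary law of $X_0$ is centered, Gaussian and rotation invariant for every $H$. It is described by a single number, which depends continuously on $(a,\omega)$. So it cannot identify this pair, even if $\sigma$ and $H$ are known.

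\emph{The estimator \eqref{naive} in the ergodic case.} Let $d=\sigma=1$, $b(x)=\theta x$, $\theta<0$, $H<\frac12$ and $m>1$. The numerator of \eqref{naive} equals
\[
\tfrac12\bigl(X_{n^{m-1}}^2-x_0^2\bigr)-\tfrac12\sum_{k<n^m}(X_{(k+1)/n}-X_{k/n})^2.
\]
By Lemma~\ref{l:mom}, $\sup_t\E X_t^2<\infty$, so the increments of $X$ and $B$ differ by $O(1/n)$ in $L^2$. By self-similarity and the ergodicity of the increments of $B$, the numerator is $-\frac12n^{m-2H}(1+o_{\Prob}(1))$. The denominator is positive and $O_{\Prob}(n^{m-1})$. Hence \eqref{naive} tends to $-\infty$ in probability, and the consistency stated in \cite{KMRS} for $\theta<0$ and $m>\frac1{2H}$ does not hold. In this model Theorems~\ref{main2} and \ref{main3} give consistent estimators with any fixed step.

\end{document}
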